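# Curve clustering from averages

Claude

*Autonomous unpublished manuscript*

**Abstract** – This paper studies $k$-means clustering of curves in an ellipsoid, for fixed $k\ge2$, by procedures that see the data only through approximate averages (statistical queries). Lloyd's algorithm and functional principal component analysis can be run in this way. The cost of $T$ queries of tolerance $\tau$ is $T/\tau^2$. On a Sobolev ellipsoid of order $\beta$, the least cost of reaching excess distortion $\varepsilon$ is shown to be $\exp(\Theta(\varepsilon^{-1/(2\beta+2)}))$. A cost polynomial in $n$ therefore buys the rate $(\ln n)^{-(2\beta+2)}$, whereas Auder and Fischer obtain $n^{-1/2}$ from $n$ curves with an exact empirical minimizer. On no infinite-dimensional ellipsoid is the cost polynomial in $1/\varepsilon$. The lower bounds need no complexity assumption. The upper bounds count queries, not running time, and rest on a margin inequality that optimal centers always satisfy. The same logarithmic rate is minimax on Sobolev ellipsoids under sequentially interactive local privacy of fixed level.

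*Index Terms* — Clustering, $k$-means, ellipsoids, statistical queries, lower bounds, local privacy.

## 1 Introduction

### 1.1 Projection-based clustering

Auder and Fischer [1] cluster the output curves of a thermal-hydraulic computer code. They identify a random curve $X$ with its coefficients in an orthonormal basis and assume that $\|X\|\le R$ and $\sum_j\varphi_jX_j^2\le R^2$. Centers $\mathbf c=(c_1,\dots,c_k)$ are judged by the excess distortion $W(\mathbf c)-W^*$, where
$$W(\mathbf c)=\mathbb E\min_{\ell\le k}\|X-c_\ell\|^2,\qquad W^*=\inf_{\mathbf c}W(\mathbf c).$$
They minimize the empirical distortion of $n$ curves projected on $d$ coordinates. Using a result of Biau, Devroye, and Lugosi [2], they bound the expected excess distortion by $12kR^2/\sqrt n+8R^2/\varphi_d$. A large enough $d$ thus gives the rate $n^{-1/2}$.

This guarantee concerns an exact minimizer. The experiments in [1] use an iterative algorithm, restarted 100 times in each of several bases. We ask how much of the guarantee a method of that kind can retain, with any basis, any dimension and any rule for restarting.

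### 1.2 Statistical queries

A step of Lloyd's algorithm [19] computes the masses and first moments of some cells. Functional principal component analysis computes second moments, a wavelet packet basis can be selected from the mean curve, and runs are compared through their distortions. All these quantities are averages. The statistical query model of Kearns [17] formalizes this access to the data (see also Feldman, Grigorescu, Reyzin, Vempala, and Xiao [12]). Blum, Dwork, McSherry, and Nissim [3] implement both Lloyd's algorithm and principal component analysis with noisy averages.

A *$(T,\tau)$-procedure*, with $T\ge1$ and $0<\tau\le1$, chooses at most $T$ Borel functions $f$ with values in $[-1,1]$, adaptively and possibly at random. For each one it receives a number within $\tau$ of $\mathbb Ef(X)$. It then outputs $k$ centers. It is *$\varepsilon$-accurate* if its excess distortion is at most $\varepsilon$ with probability at least $2/3$, for every law on the ellipsoid and every admissible way of answering. Its *cost* is $T/\tau^2$. Up to a logarithmic factor, this many curves suffice to answer every query from a fresh sample. We write $Q(\varepsilon)$ for the infimum of the costs of $\varepsilon$-accurate procedures.

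Known tools give upper bounds on $Q(\varepsilon)$. On the unit ball of $\mathbb R^d$, one may keep $O(k/\varepsilon)$ principal components (Cohen, Elder, Musco, Musco, and Persu [8]) and query the distortion on a net. This costs $d^{O(1)}\exp(O(\varepsilon^{-1}\ln(1/\varepsilon)))$ for fixed $k$. Chang, Ghazi, Kumar, and Manurangsi [7] use random projections and nets in the related setting of local privacy. As for lower bounds, Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn [9] and Karthik and Minzer [15] bound the running time of $k$-means under unproved hypotheses and without smoothness constraints. The statistical query bounds of Diakonikolas, Kane, and Stewart [11] and of Bruna, Regev, Song, and Tang [6] concern the detection or estimation of Gaussian mixtures. We know of no earlier matching bounds for the excess distortion in this model.

We bound $Q(\varepsilon)$ from both sides on every ellipsoid (Section 2). The bounds determine the order of $\ln Q(\varepsilon)$ when $\varphi_j$ grows polynomially or exponentially, as in the examples of [1]. On the unit ball of $\mathbb R^d$ with $d\ge\varepsilon^{-1/2}$, the cost is $\exp(\Theta(\varepsilon^{-1/2}))$ up to a polynomial factor in $d$. The procedure attaining the upper bound is described in Section 3, and Section 4 treats local privacy. All proofs are gathered in Section 6.

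## 2 The cost of clustering on an ellipsoid

Throughout, $k\ge2$ is fixed and $0<\varepsilon\le1/16$. The constants $C$ and $\kappa$ are positive and depend only on $k$, and $C$ may change from line to line. The curve $X$ takes its values in
$$\mathcal S=\Big\{x\in\ell^2:\sum_{j\ge1}\varphi_jx_j^2\le1\Big\},\qquad 1=\varphi_1\le\varphi_2\le\cdots,\qquad\varphi_j\to\infty .$$
The value $\varphi_j=\infty$ is allowed and means that $x_j=0$. The set considered in [1] lies between two multiples of such an ellipsoid, in ratio $\sqrt2$, so this normalization only changes $\varepsilon$ by a constant factor. Projecting centers onto $\mathcal S$ never increases $W$.

The results involve the nonincreasing sequence
$$h_j=\ln\Big(1+\frac1{j^2\varphi_j\varepsilon}\Big)$$
through
$$D(\varepsilon)=\max_j\,jh_j\qquad\text{and}\qquad H(\varepsilon)=\sum_jh_j .$$
Let $m$ be the smallest integer with $m^2\varphi_m\varepsilon\ge1$. Then $m\ge2$ and $h_{m-1}\ge\ln2$, whence $m\le3D(\varepsilon)$. Summing $h_j\le\min(h_1,D(\varepsilon)/j)$ over $j<m$ and $h_j\le m^2/j^2$ over $j\ge m$ gives
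$$D(\varepsilon)\le H(\varepsilon)\le C\,D(\varepsilon)\ln\ln(1/\varepsilon).\tag{1}$$
In the usual examples, $D$ and $H$ have the same order.

**Example 2.1** (Sobolev ellipsoids). *Let $\varphi_j\asymp j^{2\beta}$ with $\beta>0$, and put $J=\varepsilon^{-1/(2\beta+2)}$. Then $h_j\asymp\ln(1+(J/j)^{2\beta+2})$, and comparison with an integral gives $D\asymp H\asymp J$.*

**Example 2.2** (Analytic curves and smooth kernels). *Let $\ln\varphi_j\sim aj^\gamma$ with $a,\gamma>0$. Then $m\asymp(\ln(1/\varepsilon))^{1/\gamma}$, and $h_j\asymp\ln(1/\varepsilon)$ for $j$ up to a fixed fraction of $m$. Hence $D\asymp H\asymp(\ln(1/\varepsilon))^{1+1/\gamma}$.*

**Example 2.3** (Euclidean balls). *Let $\varphi_j=1$ for $j\le d$ and $\varphi_j=\infty$ for $j>d$. If $d\ge\varepsilon^{-1/2}$, the computation of Example 2.1 with $\beta=0$ gives $D\asymp H\asymp\varepsilon^{-1/2}$.*

The lower bound comes from a family of laws that averages can hardly tell apart, but that need different centers. We write $Pf=\int f\,dP$.

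**Lemma 2.1.** *There is an absolute integer $N_0\ge3$ with the following property. Let $m\ge2$ and $N\ge N_0$ be any integers such that*
$$\varepsilon\le\frac1{1200\,k^3m^2N^4\varphi_m}.\tag{2}$$
*Then there are laws $P_0$ and $P_u\le3P_0$, $u\in\mathcal U$, on $\mathcal S$, with $|\mathcal U|=N^{m-1}$, such that:*

1. *$\sum_{u}(P_uf-P_0f)^2\le2\sup f^2$ for every bounded Borel function $f$;*
2. *each $\mathbf c$ has excess distortion at most $\varepsilon$ under at most $32/\varepsilon^2$ of the laws $P_u$.*

Our main result is the following.

**Theorem 2.1.** *Let $d$ be the number of indices $j$ with $\varphi_j<2/\varepsilon$. Then*
$$\kappa\,\varepsilon^2\exp\big(\kappa D(\varepsilon)\big)\le Q(\varepsilon)\le d^{\,C}\exp\big(CH(\varepsilon)\big).$$
*The upper bound is attained by a deterministic procedure that asks its queries in two rounds.*

For each fixed $j$ with $\varphi_j<\infty$, we have $D(\varepsilon)\ge j\ln(1/\varepsilon)-O(1)$. Together with the examples, this gives the following consequences.

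**Corollary 2.1.** *As $\varepsilon\to0$, with constants depending on $k$ and, in the first two cases, on $(\varphi_j)$:*

1. *in Example 2.1, $\ln Q(\varepsilon)\asymp\varepsilon^{-1/(2\beta+2)}$;*
2. *in Example 2.2, $\ln Q(\varepsilon)\asymp(\ln(1/\varepsilon))^{1+1/\gamma}$;*
3. *in Example 2.3, $\exp(\Omega(\varepsilon^{-1/2}))\le Q(\varepsilon)\le d^{\,C}\exp(O(\varepsilon^{-1/2}))$;*
4. *if every $\varphi_j$ is finite, $Q(\varepsilon)$ grows faster than every power of $1/\varepsilon$.*

Suppose that the permitted cost is a fixed power of $n$. The best excess distortion is then of order $(\ln n)^{-(2\beta+2)}$ on a Sobolev ellipsoid. For analytic curves ($\gamma=1$), it is $\exp(-\Theta(\sqrt{\ln n}))$. In infinite dimension, no amount of smoothness restores the rate $n^{-1/2}$, or any other polynomial rate.

*Remark 2.1.* The lower bound applies to every guarantee that uses only the accuracy of the averages. It does not apply to procedures that inspect the whole sample, such as the exact minimizer in [1]. A few individual curves, used for instance as initial centers, do not help: if the procedure also receives $r$ independent copies of $X$, the lower bound is divided by at most $3^r$.

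## 3 A procedure with two rounds of queries

We replace the loss by a smooth majorant whose expectation can be estimated at many centers from few queries. The difficulty is to smooth at a scale that may be much larger than $\varepsilon$ while losing only $O(\varepsilon)$ at the optimum.

In this section, $\mathcal S\subset\mathbb R^d$, $\varphi_d\le1/\varepsilon$, and $X$ takes its values in a known set $\mathcal X\subset\mathcal S$ of at most $(3/\varepsilon)^d$ points. Section 6.6 removes these assumptions. We write $H=H(\varepsilon)$ and let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Second moments** The first round queries the products $x_ix_j$ with tolerance $\varepsilon/(2d^2)$. Adding $\varepsilon I/(2d)$ to the symmetric matrix of answers yields a matrix $\Gamma$ such that
$$\mathbb EXX^\top\preceq\Gamma\preceq\mathbb EXX^\top+\frac\varepsilon dI,\qquad\text{hence}\qquad\sum_j\varphi_j\Gamma_{jj}\le2.\tag{3}$$
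Let $m$ again be the smallest integer with $m^2\varphi_m\varepsilon\ge1$, so that $2\le m\le3H$. Let $\Pi$ be the projection on the coordinates $j<m$, and let $\Pi'=I-\Pi$. Then
$$\|\Pi'x\|\le m\sqrt\varepsilon\quad(x\in\mathcal S),\qquad\operatorname{tr}(\Pi'\Gamma)\le2m^2\varepsilon.\tag{4}$$
Let $\Gamma_0$ be obtained from $\Gamma$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,m\varepsilon)$, and set
$$\Sigma=\frac{\Gamma_0}{m^2}+\frac\varepsilon m\Pi .$$
Since $\operatorname{tr}\Gamma_0\le\operatorname{tr}(\Pi\Gamma_0)+\operatorname{tr}(\Pi'\Gamma)\le3m^2\varepsilon$, we have
$$\operatorname{tr}\Sigma\le4\varepsilon,\qquad\Sigma\preceq\frac{2\varepsilon}mI.\tag{5}$$

**A margin inequality** A *weight* is a number $p\in\{1,1/2,1/4,\dots\}$ with $p\ge\varepsilon/4$. It plays the role of the mass of a cluster together with its surroundings. Let $K_p$ be the set of points $c\in\mathcal S$ that can be written as
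$$c=\mu+\delta,\qquad\mu\in\mathcal S\cap\sqrt{2/p}\;\Gamma^{1/2}\mathbb B,\qquad\|\delta\|\le2\sqrt\varepsilon/p.$$
The smoothing scale attached to $p$ and $c$ is
$$s_{p,c}(x)=\frac{\|\Sigma^{1/2}(x-c)\|}{\sqrt p}+\frac\varepsilon p .$$
By (5), it is at most $8$ for $x,c\in\mathcal S$.

**Lemma 3.1.** *Let $\mathbf c^*\in\mathcal S^k$ be optimal, let $\ell\le k$, and put*
$$M_\ell(x)=\|x-c_\ell^*\|^2-\min_{i\ne\ell}\|x-c_i^*\|^2.$$
*There is a weight $p$ such that $c^*_\ell\in K_p$ and, for all $t\ge0$,*
$$\mathbb E\big(t\,s_{p,c_\ell^*}(X)-|M_\ell(X)|\big)_+\le C(1+t^4)\varepsilon .$$

This is a quantitative form of the fact that optimal cell boundaries carry no mass (Graf and Luschgy [13, Section 4]). Unlike the margin condition of Levrard [18], it holds for every law.

**Localization** The sets $K_p$ can be cut into few pieces that are small compared with the smoothing scale.

**Lemma 3.2.** *For every weight $p$, the set $K_p$ has a partition, depending only on $\Gamma$, into at most $e^{CH}$ classes with the following property. Fix a point $\bar c$ of a class and write $s=s_{p,\bar c}$. There are vectors $u(x)$ and $\theta(c)$, with $\|u(x)\|\le1$ and $\|\theta(c)\|\le Cm$, such that for all $x\in\mathcal S$ and all $c$ in the class,*
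$$\|x-c\|^2=\|x-\bar c\|^2+s(x)\langle u(x),\theta(c)\rangle,\qquad s(x)\le16\,s_{p,c}(x).$$

**A smooth majorant** A *box* is a product of $k$ classes, each with its own weight $p_\ell$ and a fixed representative $\bar c_\ell$. There are at most $e^{CH}$ boxes. Let $\xi_1,\dots,\xi_k$ be independent, with density proportional to $(\sin(t/6)/t)^6$. They have finite fourth moments. For $\mathbf c$ in a given box, put $s_\ell=s_{p_\ell,\bar c_\ell}$ and
$$F(x,\mathbf c)=\mathbb E_\xi\Big[2\min_\ell\big(\|x-c_\ell\|^2+s_\ell(x)\xi_\ell\big)-\min_\ell\big(\|x-c_\ell\|^2+2s_\ell(x)\xi_\ell\big)\Big].$$

**Lemma 3.3.**

1. *In every box, $\mathbb EF(X,\mathbf c)\ge W(\mathbf c)$.*
2. *Some box contains an optimal $\mathbf c^*$ with $\mathbb EF(X,\mathbf c^*)\le W^*+C\varepsilon$.*
3. *In every box, $F(x,\mathbf c)=\langle\Phi(x),\Psi(\mathbf c)\rangle$ for maps $\Phi,\Psi$ into a Hilbert space, with norms at most $e^{Cm}$.*

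The second round estimates a low-dimensional image of $\mathbb E\Phi(X)$ in each box. The procedure returns the centers with the smallest estimate of $\mathbb EF(X,\mathbf c)$. The use of a power series to linearize a smooth function of inner products follows Shalev-Shwartz, Shamir, and Sridharan [20].

## 4 Locally private clustering

The same rate appears in a minimax problem with no adversarial answers. Let $X_1,\dots,X_n$ be independent copies of $X$. In a sequentially interactive $\alpha$-private protocol, the statistician sees only messages $Z_1,\dots,Z_n$. Each $Z_i$ is drawn from a kernel depending on $X_i$ and on the earlier messages. Changing $X_i$ may multiply the conditional probability of any event by at most $e^\alpha$. The link between this model and statistical queries is due to Kasiviswanathan, Lee, Nissim, Raskhodnikova, and Smith [16].

**Theorem 4.1.** *Fix $k\ge2$, $\alpha>0$ and an ellipsoid with $\varphi_j\asymp j^{2\beta}$, $\beta>0$. As $n\to\infty$,*
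$$\inf\,\sup_P\;\mathbb E\big[W(\hat{\mathbf c})-W^*\big]\asymp(\ln n)^{-(2\beta+2)}.$$
*The supremum is over laws on $\mathcal S$. The infimum is over all such protocols and all estimators based on the messages.*

## 5 Conclusion

For procedures based on approximate averages, a better basis or a polynomial number of restarts cannot recover the worst-case rate of the exact minimizer in [1]. The attainable rate on Sobolev ellipsoids is logarithmic, with exponent $2\beta+2$.

We have not determined the dependence on $k$. For irregular sequences $(\varphi_j)$, the two exponents in Theorem 2.1 may differ by the factor $\ln\ln(1/\varepsilon)$ in (1). Finally, our procedure ends with an exhaustive search, which uses no queries but is not efficient.

## 6 Proofs

### 6.1 Proof of Lemma 2.1

We hide a periodic perturbation in one direction of a Gaussian law. Hidden directions are used in [11] and periodic ones in [6]. Diakonikolas, Kane, and Ren [10] exploit their correlation with piecewise linear functions in regression.

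*The family.* A maximal $1/(2N)$-separated subset of the ball of radius $1/2$ in $\mathbb R^{m-1}$ has at least $N^{m-1}$ points, by comparison of volumes. Keep $N^{m-1}$ of them and lift them to the upper unit hemisphere of $\mathbb R^m$. This gives a set $\mathcal U$ with $\|u\pm v\|\ge1/(2N)$ for $u\ne v$.

Let $G$ be standard Gaussian in $\mathbb R^m$, with law $\gamma_0$. Put
$$\omega^2=8mN^3,\qquad\psi_u(x)=e^{-\omega^2/2}-\cos(\omega\langle x,u\rangle),\qquad\gamma_u=(1+\psi_u)\gamma_0 .$$
Each $\gamma_u$ is a probability measure bounded by $3\gamma_0$. Moreover,
$$\mathbb E\psi_u(G)\psi_v(G)=\tfrac12e^{-\omega^2\|u-v\|^2/2}+\tfrac12e^{-\omega^2\|u+v\|^2/2}-e^{-\omega^2}.$$
This is at most $1$ for $u=v$. Otherwise its absolute value is at most $e^{-mN}\le1/|\mathcal U|$. The Gram matrix of the $\psi_u$ therefore has norm at most $2$, so
$$\sum_u(\gamma_uf-\gamma_0f)^2\le2\gamma_0(f^2).\tag{6}$$

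*Two centers.* The optimal two-point distortion of a standard normal variable is $1-2/\pi$ (Lloyd [19], Graf and Luschgy [13, Section 5]). Decomposing along the line joining two centers shows that the optimum for $\gamma_0$ is $m-2/\pi$. It is attained at $\pm\sqrt{2/\pi}\,u$ for every unit vector $u$.

Let $Z=\langle G,u\rangle$. Passing from $\gamma_0$ to $\gamma_u$ changes the distortion of this pair by
$$\mathbb E[Z^2\psi_u]-2\sqrt{2/\pi}\;\mathbb E[|Z|\psi_u].$$
The first term is $\omega^2e^{-\omega^2/2}$. With $g(z)=\sqrt{2/\pi}\,ze^{-z^2/2}$, two integrations by parts and the Riemann–Lebesgue lemma give
$$\mathbb E[|Z|\cos\omega Z]=-\frac{g'(0)}{\omega^2}-\frac1{\omega^2}\int_0^\infty g''(z)\cos(\omega z)\,dz=-\frac{\sqrt{2/\pi}+o(1)}{\omega^2}.$$
The change is thus $-(4/\pi+o(1))\omega^{-2}$ as $\omega\to\infty$. It is at most $-\omega^{-2}$ if $N_0$ is large.

*Truncation.* Let $\rho^2=mN$, and send every point of norm greater than $\rho$ to the origin. For centers of norm at most $\rho$, the loss changes by at most $3\|x\|^2\mathbf 1_{\{\|x\|>\rho\}}$. Under any of our laws, the distortion changes by at most
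$$9\,\mathbb E\|G\|^2\mathbf 1_{\{\|G\|>\rho\}}\le72\,e^{-\rho^2/8}\,\mathbb Ee^{\|G\|^2/4}=72\cdot2^{m/2}e^{-mN/8}\le\frac1{4\omega^2},$$
again if $N_0$ is large. The optimal two-center distortions $w_0$ and $w_u$ of the truncated laws hence satisfy $w_u\le w_0-1/(2\omega^2)$.

*More centers.* Add unit masses at the points $6i\rho e_1$, $1\le i\le k-2$. For the measure indexed by $u$, the optimal $k$-center distortion is at most $w_u$.

For the measure indexed by $0$, it is at least $w_0$. Indeed, suppose that some centers achieve less than $w_0\le\rho^2$. Then each added atom has its own center within distance $\rho$, and some center lies within $2\rho$ of the origin. Points of norm at most $\rho$ are within $3\rho$ of the latter center and at least $4\rho$ from the former ones. They are therefore served by at most two centers, a contradiction.

Divide the masses by $k-1$ and the coordinates by $6k\rho\sqrt{\varphi_m}$. This gives laws $P_0$ and $P_u\le3P_0$ on $\mathcal S$, and assertion 1 follows from (6). Write $W_0$ and $W_u$ for their distortions. By (2),
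$$W_0^*-W_u^*\ge\frac1{576\,k^3m^2N^4\varphi_m}>2\varepsilon.$$
For assertion 2, we may assume that $\mathbf c\in\mathcal S^k$, so that its loss is bounded by $4$. If $W_u(\mathbf c)\le W_u^*+\varepsilon$, then $W_0(\mathbf c)-W_u(\mathbf c)>\varepsilon$. By assertion 1, this happens for at most $32/\varepsilon^2$ indices $u$. ∎

### 6.2 Proof of the lower bound in Theorem 2.1

The counting argument goes back to Blum, Furst, Jackson, Kearns, Mansour, and Rudich [4]. Assume (2). Under $P_u$, answer a query $f$ by $P_0f$ when this is admissible, and by $P_uf$ otherwise.

Fix the randomness of an $\varepsilon$-accurate $(T,\tau)$-procedure, and consider its run with the answers $P_0f$. By assertion 1 of Lemma 2.1, this is also its run under $P_u$, except for at most $2T/\tau^2$ indices $u$. By assertion 2, its output succeeds for at most $32/\varepsilon^2$ indices. Averaging over $u$ and the randomness gives
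$$\frac23\le\frac{2T/\tau^2+32/\varepsilon^2}{N^{m-1}},\qquad\text{hence}\qquad Q(\varepsilon)\ge\frac{\varepsilon^2N^{m-1}}{51}.\tag{7}$$
If $r$ curves are also supplied, use $P_u^{\otimes r}\le3^rP_0^{\otimes r}$ and treat them as part of the randomness. This proves Remark 2.1.

It remains to choose $m$ and $N$. Take $A_0$, depending on $k$, such that for all $A\ge A_0$,
$$N(A):=\big\lfloor(A/(1200k^3))^{1/4}\big\rfloor\ge\max\big(N_0,(1+A)^{1/5}\big).$$
Let $j$ attain $D(\varepsilon)$ and put $A=1/(j^2\varphi_j\varepsilon)$.

- If $A\ge A_0$, take $m=j$ and $N=N(A)$. Then $D(\varepsilon)\le5m\ln N$.
- If $A<A_0$, take $m=\lfloor j\sqrt{A/A_0}\rfloor\le j$ and $N=N_0$. Then $D(\varepsilon)\le j\sqrt A\le(m+1)\sqrt{A_0}$.

If $m\ge2$, then (2) holds in both cases and (7) gives the result. If $m\le1$, then $D(\varepsilon)\le\max(\ln(1+1/\varepsilon),2\sqrt{A_0})$, and the result follows from $Q(\varepsilon)\ge1$ for small $\kappa$. ∎

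### 6.3 Proof of Lemma 3.1

Write $M=M_\ell(X)$ and $c=c^*_\ell$. Call $p\in\{1,1/2,1/4,\dots\}$ *good* if
$$\mathbb P\{M\le t\varepsilon/p\}\le tp\qquad\text{for all }t\ge1.\tag{8}$$
The value $1$ is good. Since $M\le4$, no $p<\varepsilon/4$ is good. Let $p$ be the smallest good value.

As $p/2$ is not good, there is $t_0\ge1$ such that the event $E=\{M\le2t_0\varepsilon/p\}$ has probability greater than $t_0p/2$. In particular, $t_0\le2/p$. Let $\mu=\mathbb E[X\mid E]\in\mathcal S$. By (3), for every $y$,
$$\langle\mu,y\rangle^2\le\frac{\mathbb E\langle X,y\rangle^2}{\mathbb P(E)}\le\frac2p\,y^\top\Gamma y,$$
so $\mu\in\sqrt{2/p}\,\Gamma^{1/2}\mathbb B$. Now replace $c$ by $\mu$ and assign $E$ to $\mu$. Outside $E$ we have $M>0$, so the nearest center is still available. By optimality,
$$W^*\le W^*+\mathbb E[M_+\mathbf 1_E]-\mathbb P(E)\|c-\mu\|^2 .$$
Thus $\|c-\mu\|^2\le2t_0\varepsilon/p\le4\varepsilon/p^2$, and $c\in K_p$.

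Next, replacing $c$ by $c\pm y$ cannot lower the distortion:
$$\mathbb E\min\big(M+\|y\|^2\mp2\langle X-c,y\rangle,\,0\big)\ge\mathbb E\min(M,0).$$
Average over the two signs, using
$$\tfrac12\min(a-z,0)+\tfrac12\min(a+z,0)=\min(a,0)-\tfrac12(|z|-|a|)_+ .$$
We also have $\min(M+\|y\|^2,0)-\min(M,0)\le\|y\|^2\mathbf 1_{\{M<0\}}$, and $\mathbb P\{M<0\}\le p$ by (8). Therefore
$$\mathbb E\big(2|\langle X-c,y\rangle|-|M|-\|y\|^2\big)_+\le2p\|y\|^2.$$

Let $y$ be a centered Gaussian vector with covariance $t^2\Sigma/p$, independent of $X$. Put $s_0=\|\Sigma^{1/2}(X-c)\|/\sqrt p$. Then $\mathbb E_y\,2|\langle X-c,y\rangle|\ge ts_0$, and $\mathbb E\|y\|^2\le4t^2\varepsilon/p$ by (5). Jensen's inequality in $y$ gives
$$\mathbb E\big(ts_0-|M|-4t^2\varepsilon/p\big)_+\le8t^2\varepsilon.\tag{9}$$
Finally, with $b=1+2t+16t^2$,
$$\big(t(s_0+\varepsilon/p)-|M|\big)_+\le\tfrac12\big(2ts_0-|M|-16t^2\varepsilon/p\big)_++\tfrac12\big(b\varepsilon/p-|M|\big)_+ .$$
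By (9) applied at $2t$ and (8) applied at $b$, the expectation is at most $16t^2\varepsilon+b^2\varepsilon/2$. ∎

### 6.4 Proof of Lemma 3.2

Fix a decomposition $c=\mu+\delta$ for each $c\in K_p$, and note that $\delta\in2\mathcal S$. By comparison of volumes, an ellipsoid with semi-axes $a_i\ge\eta$ is covered by at most $\prod_i(3a_i/\eta)$ balls of radius $\eta$. We apply this twice.

Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues $\lambda_i>m\varepsilon$. Cover the projections of the points $\mu$ on $V$ by balls of radius $\sqrt{2m\varepsilon/p}$. By Hadamard's inequality, the number of balls needed is at most
$$\prod_{\lambda_i>m\varepsilon}3\sqrt{\frac{\lambda_i}{m\varepsilon}}\le\det\Big(I+\frac\Gamma{m\varepsilon}\Big)^2\le\prod_{j\le d}\Big(1+\frac{\Gamma_{jj}}{m\varepsilon}\Big)^2.$$
Now
$$1+\frac{\Gamma_{jj}}{m\varepsilon}\le(1+m\varphi_j\Gamma_{jj})\max\Big(1,\frac1{m^2\varphi_j\varepsilon}\Big).$$
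The maximum equals $1$ for $j\ge m$ and is at most $e^{h_j}$ for $j<m$. By (3), at most $e^{4m+2H}$ balls are needed.

The points $\Pi\delta$ lie in the ellipsoid with semi-axes $2\max(\varphi_j^{-1/2},m\sqrt\varepsilon)$, $j<m$. It is covered by at most $3^me^{H/2}$ balls of radius $2m\sqrt\varepsilon$. Assign to each $c$ one ball from each covering. Since $m\le3H$, this defines at most $e^{CH}$ classes.

Let $c=\mu+\delta$ and $\bar c=\bar\mu+\bar\delta$ be in the same class. On $V$ we have $\Gamma_0=m\varepsilon I$, and on $V^\perp$ we have $\Gamma_0=\Gamma$. Both components of $\mu-\bar\mu$ therefore lie in $2\sqrt{2/p}\,\Gamma_0^{1/2}\mathbb B$. Hence
$$\mu-\bar\mu\in\frac4{\sqrt p}\Gamma_0^{1/2}\mathbb B\subset\frac{4m}{\sqrt p}\Sigma^{1/2}\mathbb B,\qquad\|\mu-\bar\mu\|\le4\sqrt{m\varepsilon/p}.$$
We have $\|\delta-\bar\delta\|\le4\sqrt\varepsilon/p$ by the definition of $K_p$. We also have $\|\delta-\bar\delta\|\le8m\sqrt\varepsilon$, by the second covering and (4). Multiplying these bounds gives $\|\delta-\bar\delta\|^2\le32m\varepsilon/p$. As $\Sigma\succeq(\varepsilon/m)\Pi$, it follows that $\Pi(\delta-\bar\delta)\in(6m/\sqrt p)\Sigma^{1/2}\mathbb B$. Altogether,
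$$c-\bar c=\frac m{\sqrt p}\Sigma^{1/2}v+\frac{\sqrt\varepsilon}p\Pi'w,\qquad\|v\|\le10,\quad\|w\|\le4,\qquad\|c-\bar c\|\le10\sqrt{m\varepsilon/p}.$$

By (5), $\|\Sigma^{1/2}(c-\bar c)\|/\sqrt p\le15\varepsilon/p$, so $s\le16s_{p,c}$. Set
$$u(x)=\frac1{s(x)}\Big(\frac{\Sigma^{1/2}(x-\bar c)}{\sqrt p},\ \frac{\sqrt\varepsilon\,\Pi'(x-\bar c)}{4mp},\ \frac\varepsilon{2p}\Big),\qquad\theta(c)=\Big(-2mv,\ -8mw,\ \frac{2p}\varepsilon\|c-\bar c\|^2\Big).$$
Then $\|u(x)\|\le1$ by (4), and $\|\theta(c)\|\le252m$. Moreover,
$$s(x)\langle u(x),\theta(c)\rangle=-2\langle x-\bar c,c-\bar c\rangle+\|c-\bar c\|^2,$$
which is the required identity. ∎

### 6.5 Proof of Lemma 3.3

For $a,\eta\in\mathbb R^k$, put $M_\ell=a_\ell-\min_{i\ne\ell}a_i$. We claim that
$$0\le2\min_\ell(a_\ell+\eta_\ell)-\min_\ell(a_\ell+2\eta_\ell)-\min_\ell a_\ell\le\sum_\ell\big(4|\eta_\ell|-|M_\ell|\big)_+.\tag{10}$$
The first inequality is the concavity of the minimum. For the second, let $i$ minimize $a_\ell$ and let $j$ minimize $a_\ell+2\eta_\ell$. The middle expression is at most $2(\eta_i-\eta_j)-(a_j-a_i)$. This vanishes if $i=j$. Otherwise $a_j-a_i=|M_j|\ge|M_i|$, and we keep the summand corresponding to the larger of $|\eta_i|$ and $|\eta_j|$.

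Assertion 1 follows from (10). For assertion 2, take the weights given by Lemma 3.1 and the classes containing the points $c_\ell^*$. By (10) and Lemmas 3.2 and 3.1,
$$\mathbb EF(X,\mathbf c^*)-W^*\le\sum_\ell\mathbb E\big(64|\xi_\ell|\,s_{p_\ell,c_\ell^*}(X)-|M_\ell(X)|\big)_+\le C(1+\mathbb E\xi_1^4)\varepsilon .$$

For assertion 3, define on $\mathbb R^k$
$$g_x(z)=\min_\ell\big(\|x-\bar c_\ell\|^2+s_\ell(x)z_\ell\big),\qquad G_x(z)=\mathbb E_\xi\big[2g_x(z+\xi)-g_x(z+2\xi)\big].$$
By Lemma 3.2, $F(x,\mathbf c)=G_x(z)$ with $z_\ell=\langle u_\ell(x),\theta_\ell(c_\ell)\rangle$.

The densities of $\xi_\ell$ and $2\xi_\ell$ have Fourier transforms supported in $[-1,1]$. Bernstein's inequality states that $\|f'\|_1\le\|f\|_1$ for integrable functions with this property (Boas [5, Chapter 11]). All derivatives of these densities thus have $L^1$ norm at most $1$. The first partial derivatives of $g_x$ are bounded by $8$ almost everywhere. Placing one derivative on $g_x$ and the others on the densities gives $|\partial^\nu G_x|\le24$ on $\mathbb R^k$, for every multi-index $\nu\ne0$. Also $|G_x(0)|\le C$.

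Hence $G_x$ is everywhere the sum of its Taylor series, and
$$F(x,\mathbf c)=\sum_\nu\frac{\partial^\nu G_x(0)}{\nu!}\prod_\ell\langle u_\ell(x),\theta_\ell(c_\ell)\rangle^{\nu_\ell}.$$
With $L=252m$, take
$$\Phi(x)=\bigoplus_\nu\partial^\nu G_x(0)\sqrt{\frac{L^{|\nu|}}{\nu!}}\bigotimes_\ell u_\ell(x)^{\otimes\nu_\ell},\qquad\Psi(\mathbf c)=\bigoplus_\nu\sqrt{\frac{L^{|\nu|}}{\nu!}}\bigotimes_\ell\Big(\frac{\theta_\ell(c_\ell)}L\Big)^{\otimes\nu_\ell}.$$
Both squared norms are at most $Ce^{kL}$. ∎

### 6.6 Proof of the upper bound in Theorem 2.1

We first work under the assumptions of Section 3. Choose in each class an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points. Call the resulting $k$-tuples in a box its *candidates*. Within a box, moving each center by at most $\varepsilon$ changes $F$ by at most $12\varepsilon$.

Fix a box, and let $\Lambda=e^{Cm}$ be the bound in Lemma 3.3. Consider the vectors $\Phi(x)$ for $x\in\mathcal X$ and $\Psi(\mathbf c)$ for candidates $\mathbf c$. There are at most $2(3/\varepsilon)^{kd}$ of them. By the Johnson–Lindenstrauss lemma [14], there is a linear map $A$ into $\mathbb R^r$, with
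$$r\le C\Lambda^4\varepsilon^{-2}d\ln(3/\varepsilon),$$
that changes all their inner products and squared norms by at most $\varepsilon$. Their images have norm at most $2\Lambda$.

Query the $r$ coordinates of $A\Phi(x)/(2\Lambda)$ with tolerance $\varepsilon/(4\Lambda^2\sqrt r)$. Taking inner products with $A\Psi(\mathbf c)$ determines $\mathbb EF(X,\mathbf c)$ to within $2\varepsilon$, for every candidate. Do this in all boxes at once, and return the candidate $\hat{\mathbf c}$ with the smallest estimate. Assertions 1 and 2 of Lemma 3.3 give $W(\hat{\mathbf c})\le W^*+C\varepsilon$. Since $m\le3H$ and $1/\varepsilon\le e^H$, the cost is at most $d^{\,C}e^{CH}$.

To remove the assumption of finite support, round $X$ to an $\varepsilon$-net $\mathcal X$ of $\mathcal S$ inside each query. This changes the distortion of any $\mathbf c\in\mathcal S^k$ by at most $4\varepsilon$. We thus obtain excess distortion at most $C_1\varepsilon$, for some $C_1\ge1$, whenever $\mathcal S\subset\mathbb R^d$ and $\varphi_d\le1/\varepsilon$.

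For a general ellipsoid, take $d$ as in the theorem and project on the first $d$ coordinates, as in [1]. Projection does not increase $W^*$ or $H$. For centers in $\mathbb R^d$, it lowers the distortion by at most $1/\varphi_{d+1}\le\varepsilon/2$. Apply the procedure above with $\varepsilon/(2C_1)$ in place of $\varepsilon$. The bound on the cost follows because $H(\varepsilon/t)\le tH(\varepsilon)$ for $t\ge1$. ∎

### 6.7 Proof of Theorem 4.1

*Upper bound.* Choose $\varepsilon\asymp(\ln n)^{-(2\beta+2)}$ so that the deterministic procedure of Theorem 2.1 has cost $T/\tau^2\le n^{1/4}$. Assign $\lfloor n/T\rfloor$ fresh curves to each query $f$. For each of them, release $f(X_i)$ plus Laplace noise of scale $2/\alpha$, which is $\alpha$-private, and average the messages.

By Chebyshev's inequality and a union bound, all answers are within tolerance except with probability $O(T^2/(\tau^2n))=O(n^{-1/2})$. If the procedure is undefined on the answers or exceeds its budget, return zero centers. The excess distortion is always at most $4$, so its expectation is $O(\varepsilon)$.

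*Lower bound.* Apply Lemma 2.1 with $N=N_0$, $m=\lceil2\ln n\rceil+1$ and equality in (2). Then $|\mathcal U|\ge n^2$ and $\varepsilon\asymp(\ln n)^{-(2\beta+2)}$.

Condition on the earlier messages. Let $g(z\mid x)\in[e^{-\alpha},e^\alpha]$ be the density of the next message given $X_i=x$, with respect to its law under $P_0$. Its density under $P_u$ is $g_u(z)=P_ug(z\mid\cdot)\ge e^{-\alpha}$. Assertion 1 of Lemma 2.1 gives
$$\sum_u\frac{(g_u(z)-1)^2}{g_u(z)}\le2e^{3\alpha}.$$
Let $\mathbb M_0$ and $\mathbb M_u$ be the laws of the full sequence of messages. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence and using the chain rule, we get
$$\frac1{|\mathcal U|}\sum_u\mathrm{KL}(\mathbb M_0\,\|\,\mathbb M_u)\le\frac{2e^{3\alpha}n}{|\mathcal U|}.$$
By Pinsker's inequality and assertion 2, the probability of excess distortion at most $\varepsilon$, averaged over $u$, is at most
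$$\frac{32}{\varepsilon^2|\mathcal U|}+\sqrt{\frac{e^{3\alpha}n}{|\mathcal U|}}\longrightarrow0 .$$
For large $n$, the expected excess distortion is therefore at least $\varepsilon/2$ under some $P_u$. ∎
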